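\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\numberwithin{equation}{section}

\begin{document}

\title[Real parts of eigenvalues of Gaussian structured matrices]{On the real parts of the eigenvalues of Gaussian matrices with Lie algebra structure and skew-Hermitian mean}
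\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian matrices with skew-Hermitian mean are considered in an arbitrary real matrix Lie algebra that is closed under conjugate transposition. In every dimension, the real parts of their eigenvalues are shown to be distributed as a Brownian motion which is trapped by certain hyperplanes. The result is applied to Hamiltonian matrices $J(\mu I+M)$. For $M$ from the Gaussian unitary ensemble, it gives the exact law of the number of purely imaginary eigenvalues. For $M$ from the Gaussian orthogonal or unitary ensemble, it gives a Tracy--Widom law for the stability threshold and an explicit rate for the probability of stability below it.
\end{abstract}

\maketitle

\section{Introduction}
The real parts of the eigenvalues of a normal matrix $X$ are the eigenvalues of its Hermitian part $\frac12(X+X^H)$. For a matrix which is not normal, the first list of numbers is in general only majorized by the second.

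We will study the relation between these two lists for structured matrices. By a structure we mean a real Lie algebra $\fg$ of complex square matrices such that $X^H\in\fg$ for all $X\in\fg$. Examples are
\begin{align*}
\Ham &= \{ H \in \mathbb{C}^{2n \times 2n} : (JH)^H = JH\} &&\textnormal{Hamiltonian matrices,}\\
\Ham_{\mathbb R} &= \Ham\cap\mathbb{R}^{2n\times 2n} &&\textnormal{real Hamiltonian matrices,}\\
\mathcal K &= \{ X \in \mathbb{C}^{2n \times 2n} : (FX)^H = -FX\} &&\textnormal{perskew-Hermitian matrices,}
\end{align*}
where $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$ and $F$ is the identity matrix with its columns reversed. The complex skew-Hamiltonian and per-Hermitian matrices are the sets $\imath\Ham$ and $\imath\mathcal K$.

Begovi\'c Kova\v{c}, Fa{\ss}bender and Saltenberger show in \cite{BFS18} that a unitary symplectic similarity takes a normal Hamiltonian matrix to the form
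\begin{equation}\label{eq:can}
\begin{bmatrix}
D_1&0&0&0\\ 0&D_2&0&D_3\\ 0&0&-D_1^H&0\\ 0&-D_3&0&D_2
\end{bmatrix}
\end{equation}
with diagonal blocks. The blocks $D_2\in\imath\mathbb R^{n_2\times n_2}$ and $D_3\in\mathbb R^{n_2\times n_2}$ carry the purely imaginary eigenvalues. Their algorithm separates these eigenvalues from the others by diagonalizing the Hermitian part. The number $2n_2$ of purely imaginary eigenvalues matters just as much without normality. If $H\in\Ham$ has simple eigenvalues, then it has a triangular Hamiltonian Schur form if and only if $n_2=0$ \cite{PvL81}. It is stable, in the sense that all solutions of $\dot x=Hx$ are bounded, if and only if $n_2=n$.

Our main result is that for Gaussian matrices the relation between the two lists survives as an identity in distribution. Let $B$ and $C$ be the Hermitian and the skew-Hermitian part of a standard Gaussian element of $\fg$. Let $N\in\fg$ be a fixed skew-Hermitian matrix, that is, a normal matrix with purely imaginary eigenvalues. We will prove that for every $s\ge0$
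\begin{equation}\label{eq:intro}
\sqrt{1+s}\;\re\lambda\big(N+B+\sqrt s\,C\big)\ \overset{d}{=}\ Z_s,
\qquad\text{where}\quad Z_0=\re\lambda\Big(\frac{N}{\sqrt{1+s}}+B\Big).
\end{equation}
Here $\lambda(\cdot)$ is the list of eigenvalues, and $Z$ is a Brownian motion which stays in certain hyperplanes once it has hit them. It has no drift, so there is no repulsion between its coordinates. The hyperplanes can be read off from the canonical forms of the normal matrices in $\fg$. For $N=0$ the motion starts at the eigenvalues of the Hermitian part.

For $\Ham$, the coordinates of $Z$ are independent Brownian motions absorbed at zero. For $\Ham_{\mathbb R}$, they also form pairs when they meet. If $N=\mu J$, the starting point is explicit. In this case we obtain the law of $n_2$ for complex Hamiltonian matrices, and the stability threshold for real and for complex ones. In particular, the probability that $H$ is stable although $JH$ is indefinite tends to zero as $n\to\infty$, uniformly in $\mu$. In this model, the classical sufficient condition of definite energy is thus asymptotically necessary as well.

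Edelman, Kostlan and Shub \cite{EKS94} and Edelman \cite{Ede97} count the real eigenvalues of unstructured real Gaussian matrices by using the Schur form as a change of variables. Tribe and Zaboronski observe in \cite{TZ11} that, in the limit of infinite dimension, these eigenvalues have the same law as annihilating Brownian motions. They find this by comparing two Pfaffian kernels; see \cite{PTZ16} for the edge of the spectrum. Their observation is the closest predecessor of \eqref{eq:intro} in the literature. Kieburg, Verbaarschot and Zafeiropoulos \cite{KVZ13} derive the joint eigenvalue density for a model of the Wilson Dirac operator. After a change of basis and multiplication by $\imath$, it contains the case $\fg=\Ham$, $N=\mu J$. Centered matrices of this type are also studied in \cite{FR21}, in the limit of large dimension, and numerically in \cite{XKLOS22}. Our proof needs no joint eigenvalue density. It combines the change of variables of \cite{Ede97}, in the general form known as Harish-Chandra descent, with Harish-Chandra's formula for the Laplacian \cite{HC57} and an induction on the rank.

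Section~\ref{sec:general} contains the proof of \eqref{eq:intro}. Section~\ref{sec:ham} spells the result out for the structures listed above, and Section~\ref{sec:stab} treats stability.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Real parts of the eigenvalues of Gaussian matrices in a Lie algebra}\label{sec:general}
We use the inner product $\re\tr(X^HY)$ on $\fg$. Then $\fg=\fp\oplus\fk$ is the orthogonal sum of its Hermitian and its skew-Hermitian elements. Throughout this section, $N\in\fk$ is fixed, and $B\in\fp$ and $C\in\fk$ are independent with densities proportional to $\exp(-\frac12\|\cdot\|_F^2)$. The Lie algebra $\fg$ is reductive. The structure theory recalled below can be found in \cite[Chapters VI and VII]{Kna02} and \cite[Section 2]{Kos73}.

\subsection{Normal structured matrices and the trapped Brownian motion}
Let $G$ be the group generated by the similarity transformations $e^{\ad X}$, $X\in\fg$, acting on $\fg$. Let $K$ be the compact subgroup generated by those with $X\in\fk$. Fix a maximal commuting subspace $\fa\subset\fp$, and let $W$ be its Weyl group. Every element of $W$ is induced by an element of $K$. Two points of $\fa$ are conjugate under $G$ if and only if they are conjugate under $W$.

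Every $X\in\fg$ is uniquely a sum $X_h+X_e+X_n$ of commuting elements of $\fg$, where $X_h$ is diagonalizable with real eigenvalues, $X_e$ is diagonalizable with purely imaginary eigenvalues, and $X_n$ is nilpotent. Under $G$, the matrix $X_e$ is conjugate to an element of $\fk$, and $X_h$ is conjugate to an element of $\fa$. The $W$-orbit of the latter is the Jordan projection
\[ y(X)\in\fa/W. \]
It depends continuously on $X$, and its eigenvalues are the real parts of the eigenvalues of $X$.

A \emph{flat} is an intersection of kernels of roots of $\fa$. We count $\fa$ itself as a flat. For a flat $V$, let $V^\circ$ be the set of its points which lie in no smaller flat. All points of $V^\circ$ have the same centralizer in $\fg$, which we split orthogonally as
\[ \fl_V=V\oplus\fm_V. \]
An element of $G$ which fixes a point of $V^\circ$ fixes all of $V$, because the centralizer of that point in the complexification of $G$ is connected. We write $K_V$ and $W_V$ for the subgroups of $K$ and $W$ which fix $V$ pointwise. The set $\fm_V$ is again a Lie algebra closed under conjugate transposition. Its maximal commuting subspace is $\fa\ominus V$, its Weyl group is $W_V$, and its flats are the spaces $U\ominus V$ for the flats $U\supset V$.

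We call $V$ \emph{admissible} if $\fm_V$ has a Cartan subalgebra $\ft\subset\fk$. In that case $\fh=V\oplus\ft$ is a Cartan subalgebra of $\fg$ which consists of normal matrices, and $V$ is the set of their Hermitian parts. The matrices \eqref{eq:can} with fixed $n_2$ are an example. An admissible flat of codimension one in $V$ is called a \emph{wall} of $V$. The walls cut $V$ into open polyhedral cones, the \emph{chambers} of $V$. We need two facts.

\begin{enumerate}
\item[(A)] \emph{If $V$ is admissible, almost every $X\in\fm_V$ with $y(X)=0$ is conjugate in $\fm_V$ to an element of $\ft$. If $V$ is not admissible, the set of all $X\in\fm_V$ with $y(X)=0$ has measure zero.}

Indeed, almost every $X$ is diagonalizable. If also $y(X)=0$, then $X=X_e$ is conjugate into a fixed maximal commuting subspace $\ft$ of $\fk\cap\fm_V$. The centralizer of $\ft$ in $\fm_V$ is a Cartan subalgebra. If $V$ is not admissible, it is larger than $\ft$, so the conjugates of $\ft$ fill a set of dimension less than $\dim\fm_V$.

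\item[(B)] \emph{The walls of an admissible flat $V$ are the kernels in $V$ of the real roots of $\fh$, that is, of the roots which vanish on $\ft$.}

Indeed, these kernels are flats. Let $V'$ be any flat of codimension one in $V$. Then $(V\ominus V')\oplus\ft$ is a Cartan subalgebra of $\fm_{V'}$, and its roots are the roots of $\fh$ which vanish on $V'$. By \cite[Proposition 6.70]{Kna02}, it has no real root if and only if its skew-Hermitian part has the largest possible dimension. As its Hermitian part is a line, this happens if and only if $V'$ is not admissible.
\end{enumerate}

The \emph{trapped Brownian motion} $(Z_s)_{s\ge0}$ of $\fg$ is defined as follows. It starts at a point of $V^\circ$ for an admissible flat $V$. It moves as a standard Brownian motion in $V$ until it hits a wall $V'$ of $V$, which almost surely happens at a point of $(V')^\circ$. It then moves as a standard Brownian motion in $V'$ until it hits a wall of $V'$, and so on. Flats which are not admissible have no effect on it. The definition is invariant under $W$.

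\subsection{A conserved quantity}
It will be convenient to work with
\[ X_t=N+\sqrt{1-t}\,B+\sqrt t\,C,\qquad 0\le t<1, \]
and to allow polynomial weights. Let $\Box=\Delta_\fp-\Delta_\fk$ be the difference of the Laplacians of $\fp$ and $\fk$. It is the Laplacian of the $G$-invariant form $\re\tr(XY)$, so it commutes with $G$. For a $G$-invariant real polynomial $f$ on $\fg$, let $f_t=e^{t\Box/2}f$. This is again an invariant polynomial. Define a $W$-invariant signed measure $\eta_t=\eta_t^{\fg,N,f}$ on $\fa$ by
\[ \int g\,d\eta_t=\E\big[f_t(X_t)\,\bar g(y(X_t))\big], \]
where $\bar g$ is the average of $g$ over $W$. For $f=1$ this is the law of $y(X_t)$. Gaussian expectations of polynomials are given by heat operators. Therefore the total mass
\begin{equation}\label{eq:mass}
\eta_t(\fa)=\big(e^{(1-t)\Delta_\fp/2+t\Delta_\fk/2}\,e^{t\Box/2}f\big)(N)=\big(e^{\Delta_\fp/2}f\big)(N)
\end{equation}
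does not depend on $t$.

\subsection{Reduction to block Schur form}
Let $0<t<1$, let $V$ be any flat, and let $y_*\in V^\circ$. We will express $\eta_t$ near $y_*$ by the corresponding measures of $\fm=\fm_V$. Put $\fl=\fl_V$. Let $\fn$ be the sum of the eigenspaces of $\ad y_*$ with positive eigenvalues, and let $d=\dim\fn$. Then $\fg=\fn^H\oplus\fl\oplus\fn$ is an orthogonal sum. The three summands play the role of the block lower triangular, block diagonal and block upper triangular matrices. Let
\[ \delta(L)=\det(\ad L|_\fn),\qquad L\in\fl. \]
This is an invariant polynomial on $\fl$.

Harish-Chandra's formula \cite[Theorem 1]{HC57} states that
\[ \pi_\fg\cdot(\Box f)|_\fh=\Box_\fh(\pi_\fg\cdot f|_\fh) \]
for every invariant polynomial $f$ and every Cartan subalgebra $\fh$. Here $\pi_\fg$ is the product of the positive roots, and $\Box_\fh$ is the Laplacian of the restricted form. For $\fh\subset\fl$ and a suitable ordering of the roots we have $\pi_\fg=\delta\pi_\fl$. Applying the formula to $\fg$ and to $\fl$ gives $\delta\,\Box f=\Box_\fl(\delta f)$ on $\fh$, and hence on $\fl$ by invariance. Now write
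\[ (\delta f)(v+X')=\sum_i p_i(v)h_i(X'),\qquad v\in V,\ X'\in\fm, \]
with polynomials $p_i$ on $V$ and invariant polynomials $h_i$ on $\fm$. Since $\Box_\fl=\Delta_V+\Box_\fm$, it follows that
\begin{equation}\label{eq:HC}
(\delta f_t)(v+X')=\sum_i\big(e^{t\Delta_V/2}p_i\big)(v)\,\big(e^{t\Box_\fm/2}h_i\big)(X').
\end{equation}

Next, we set up the change of variables. Let $\cO\subset\fa$ be an open ball with center $y_*$ and radius $r$. Choose $r$ so small that every root which is positive at $y_*$ is positive on $\cO$, and that $w\cO\cap\cO=\emptyset$ for $w\in W\setminus W_V$. Put
\[
\Omega_0=\{X\in\fg: X_h\in\cO\},\qquad
\Omega=\Big\{L\in\fl:\sum_j\big(\re\lambda_j(L-y_*)\big)^2<r^2\Big\}.
\]
The centralizer of any point of $\cO$ lies in $\fl$. Hence $\Omega_0\subset\fl$, and $\Omega$ is the set of conjugates of $\Omega_0$ in $\fl$. For $L\in\Omega$, the eigenvalues of $\ad L|_\fn$ have positive real parts. Thus $\delta(L)>0$, and $L+\fn$ is the orbit of $L$ under $e^{\ad\fn}$. Let $G_+$ be the group generated by $e^{\ad(\fl+\fn)}$. We have shown that $G_+\Omega_0=\Omega+\fn$. The Iwasawa decomposition gives $G=KG_+$, and therefore
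\[ G\Omega_0=K(\Omega+\fn). \]

The factor in $K$ is unique up to $K_V$. To see this, let $kqX=k'q'X'$ with $k,k'\in K$, $q,q'\in G_+$ and $X,X'\in\Omega_0$. Then $a=(k'q')^{-1}kq$ maps $X_h\in\cO$ to $X'_h\in\cO$. So $X_h'=wX_h$ for some $w\in W_V$. The element $w^{-1}a$ fixes $X_h$. Hence it fixes the smallest flat through $X_h$, which contains $y_*$. Thus $kqy_*=k'q'y_*$. The positive eigenspaces of $\ad(kqy_*)$ span $k\fn$, and $qy_*\in y_*+\fn$. So $ky_*$ is the component of $kqy_*$ orthogonal to these eigenspaces. It follows that $ky_*=k'y_*$, that is, $k^{-1}k'\in K_V$.

As $K_V$ preserves $\Omega$ and $\fn$, we obtain a smooth bijection from $K\times_{K_V}(\Omega+\fn)$ onto $G\Omega_0$. The map $T\mapsto(T^H-T)/\sqrt2$ is an isometry from $\fn$ onto the tangent space of $K/K_V$. For $L\in\Omega$ and $T\in\fn$, the determinant of $\ad(L+T)$ on $\fg/(\fl+\fn)$ is $\pm\delta(L)$. So the Jacobian of the bijection is $2^{-d/2}\delta(L)$. Let $\gamma_t$ be the density of $X_t-N$, which is $K$-invariant. For every integrable $G$-invariant function $\Phi$ which vanishes outside $G\Omega_0$, we get
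\begin{equation}\label{eq:schur}
\E\,\Phi(X_t)=\frac{\operatorname{vol}(K/K_V)}{2^{d/2}}\int_K\int_\Omega\Phi(L)\delta(L)\int_\fn\gamma_t(L+T-k^{-1}N)\,dT\,dL\,dk,
\end{equation}
where $dk$ is the Haar probability measure.

The innermost integral is the joint density of the components of $X_t-N$ in $\fl$ and in $\fn^H$. These components are independent, since $\fl$ is closed under conjugate transposition. The Hermitian and the skew-Hermitian part of a unit vector of $\fn^H$ both have squared norm $\frac12$. So the component in $\fn^H$ has covariance $\frac12(1-t)I+\frac12tI=\frac12I$, whatever the value of $t$. Let $N_k\in\fk\cap\fm$ be the orthogonal projection of $k^{-1}N$ onto $\fl$. Then the innermost integral equals
\[ \gamma_t^\fl(L-N_k)\;\pi^{-d/2}\exp\big(-\tfrac12\|k^{-1}N-N_k\|_F^2\big), \]
where $\gamma_t^\fl$ is the analogue of $\gamma_t$ for $\fl$. Let $\kappa_V$ be the image under $k\mapsto N_k$ of the measure
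\[ \frac{|W_V|}{|W|}\,\frac{\operatorname{vol}(K/K_V)}{(2\pi)^{d/2}}\exp\big(-\tfrac12\|k^{-1}N-N_k\|_F^2\big)\,dk. \]
It is a finite measure with compact support in $\fk\cap\fm$. It depends neither on $t$ nor on the choice of $y_*\in V^\circ$.

Now take $\Phi=f_t\cdot\bar g\circ y$ in \eqref{eq:schur}, with $g$ supported in $\cO$. On $\cO$, the average of $g$ over $W$ is $|W_V|/|W|$ times its average over $W_V$. Let $\varphi_b$ denote the centered Gaussian density on $V$ with covariance $bI$. With \eqref{eq:HC} we arrive at
\begin{equation}\label{eq:local}
\eta_t=\sum_i\int\big(g_i(t,v)\,dv\big)\otimes\eta_t^{\fm,N',h_i}\;\kappa_V(dN')\quad\text{on }\cO,
\qquad g_i(t,\cdot)=\varphi_{1-t}\,e^{t\Delta_V/2}p_i.
\end{equation}
The product refers to the splitting $\fa=V\oplus(\fa\ominus V)$.

\subsection{Densities on the flats}
Let $X'_t$ be the analogue of $X_t$ in $\fm$ with mean $N'$. By \eqref{eq:HC} and \eqref{eq:local}, the restriction of $\eta_t$ to $V^\circ$ has the density
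\begin{equation}\label{eq:dens}
\begin{split}
\rho_V(t,v)&=\varphi_{1-t}(v)P(t,v),\\
P(t,v)&=\int\E\big[(\delta f_t)(v+X_t')\,;\ y(X'_t)=0\big]\,\kappa_V(dN')
\end{split}
\end{equation}
near $y_*$, with respect to Lebesgue measure on $V$. For $V=\{0\}$, this means the mass of the point $0$. By (A), $\rho_V=0$ unless $V$ is admissible.

Let $V$ be admissible. The right-hand side of \eqref{eq:dens} depends on $y_*$ only through $\delta$. On $\fh=V\oplus\ft$, the polynomial $\delta$ is the product of the roots of $\fh$ which are positive at $y_*$. Let $y_*$ cross, at a generic point, a flat of codimension one which is not a wall. By (B), the roots which change sign are not real. They come in complex conjugate pairs with the same restriction to $V$. So an even number of factors of $\delta$ is replaced by its negative, and $\delta$ is unchanged. Hence $\delta$ depends only on the chamber of $y_*$. Moreover, if $v$ lies on a wall, then (B) gives $\delta(v+X')=0$ for all $X'\in\ft$. By (A), the same holds for almost all $X'\in\fm$ with $y(X')=0$. We have found:
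\begin{enumerate}
\item[(C)] \emph{On each chamber $\cD$ of $V$, the function $P(t,\cdot)$ is a polynomial which vanishes on the boundary of $\cD$.}
\end{enumerate}
Its degree is at most $d+\deg f$. Its coefficients are averages over $K$ of Gaussian integrals, so they are smooth functions of $t\in(0,1)$ and $N$. This justifies the differentiations under integral signs below.

\subsection{The forward equation}
On an admissible flat $V$, let
\[
\cL_t\psi=\tfrac12\Delta_V\psi-\frac{v\cdot\nabla\psi}{1-t},\qquad
\cL_t^*\rho=\tfrac12\Delta_V\rho+\frac{\nabla\cdot(v\rho)}{1-t}.
\]
These are the generator of the Brownian bridge which ends at $0$ at time $1$, and its adjoint. A direct computation gives
\begin{equation}\label{eq:conj}
(\partial_t-\cL_t^*)(\varphi_{1-t}P)=\varphi_{1-t}\,(\partial_t-\tfrac12\Delta_V)P.
\end{equation}
The flux into $V$ at a point $v\in V^\circ$ is
\[ j_V(t,v)=\frac12\sum_{U}\sum_\nu\partial_\nu\rho_U(t,v). \]
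Here $U$ runs through the admissible flats which have $V$ as a wall, $\nu$ runs through the two unit normals of $V$ in $U$, and the derivatives are one-sided. We claim that
\begin{equation}\label{eq:FP}
(\partial_t-\cL_t^*)\rho_V=j_V\qquad\text{on }(0,1)\times V^\circ
\end{equation}
for all $\fg$, $N$, $f$ and all admissible $V$. The proof is by induction on $\dim\fa$.

First, let $\dim V\ge1$. By the induction hypothesis, \eqref{eq:FP} holds for $\fm=\fm_V$ and its admissible flat $\{0\}$. It reads $\partial_t\rho^{\fm,N',h_i}_{\{0\}}=j^{\fm,N',h_i}_{\{0\}}$. A flat $U\supset V$ is admissible for $\fg$ if and only if $U\ominus V$ is admissible for $\fm$. For such $U$ and $v+u\in\cO\cap U^\circ$, formula \eqref{eq:local} gives
\[ \rho_U(t,v+u)=\sum_ig_i(t,v)\int\rho_{U\ominus V}^{\fm,N',h_i}(t,u)\,\kappa_V(dN'). \]
By \eqref{eq:conj} we have $(\partial_t-\cL_t^*)g_i=0$. Therefore
\[ (\partial_t-\cL_t^*)\rho_V=\sum_ig_i\int j^{\fm,N',h_i}_{\{0\}}\,\kappa_V(dN')=j_V \]
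near the arbitrary point $y_*\in V^\circ$.

It remains to treat $V=\{0\}$, if this is an admissible flat. This case includes the start of the induction. For each admissible $U\ne\{0\}$, integrate \eqref{eq:FP} over the chambers of $U$. By (C) and the divergence theorem,
\[ \frac{d}{dt}\int_U\rho_U=\int_Uj_U-\frac12\sum_{V'\text{ wall of }U}\ \sum_\nu\int_{V'}\partial_\nu\rho_U. \]
Sum these equations over $U$. The last terms add up to $\sum_{V'}\int_{V'}j_{V'}$, where $V'$ runs through all admissible flats, including $\{0\}$. So the total mass outside $0$ has the derivative $-j_{\{0\}}$. By \eqref{eq:mass}, the mass at $0$ has the derivative $j_{\{0\}}$. This proves \eqref{eq:FP}.

\subsection{Identification of the process}
From now on $f=1$, so that $\eta_t$ is a probability measure. We first let $t\to0$. The polynomials in (C) are nonnegative on their chambers, their degree is bounded, and $\int\varphi_{1-t}P\le1$. Hence their coefficients stay bounded. Along any sequence $t\to0$ for which the coefficients converge, $\eta_t$ converges in total variation. The limit is $\eta_0$, because $y(X_t)\to y(X_0)$. So the coefficients converge as $t\to0$, and $\eta_0$ has densities $\rho_V(0,\cdot)=\varphi_1P(0,\cdot)$ on the admissible flats and no mass elsewhere.

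Thus we can start the trapped Brownian motion $Z$ with the law $\eta_0$. Put
\[ Y_t=(1-t)Z_{t/(1-t)},\qquad 0\le t<1. \]
Flats and chambers are cones. So, while $Y$ is in a chamber $\cD$ of $V$, it is a diffusion with generator $\cL_t$. Let $p^\cD$ be the Dirichlet heat kernel of $\frac12\Delta_V$ on $\cD$. The transition density of $Y$, killed on leaving $\cD$, is
\[ q(r,x;t,v)=p^\cD_{t-r}(x,v)\,\frac{\varphi_{1-t}(v)}{\varphi_{1-r}(x)}. \]
We will show the following two statements for all admissible $V$, by downward induction on $\dim V$.
\begin{enumerate}
\item[(i)] On $V^\circ$, the density of $Y_t$ is $\rho_V(t,\cdot)$.
\item[(ii)] The time and the place at which $Y$ passes from $V$ into a wall $V'$ have the density $\frac12\sum_\nu\partial_\nu\rho_V$ on $(0,1)\times V'$.
\end{enumerate}

By (ii) for the larger flats, $Y$ enters $V$ at positive times with the density $j_V$. In particular, $j_V\ge0$. By \eqref{eq:conj} and \eqref{eq:FP}, we have $(\partial_t-\frac12\Delta_V)P=j_V/\varphi_{1-t}$ almost everywhere on $\cD$. Apply It\^o's formula to $P(t-r,b_r)$, where $b$ is a Brownian motion started at $v\in\cD$ and stopped on the boundary of $\cD$. With (C) and the symmetry of $p^\cD$, this gives
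\[
\rho_V(t,v)=\int_\cD\rho_V(\varepsilon,x)\,q(\varepsilon,x;t,v)\,dx+\int_\varepsilon^t\!\int_\cD j_V(r,x)\,q(r,x;t,v)\,dx\,dr
\]
for $0<\varepsilon<t$. Let $\varepsilon\to0$, using the convergence of the coefficients in the first term and monotone convergence in the second. By the strong Markov property, the limit of the right-hand side is the density of $Y_t$. This proves (i).

Let $\tau_{\rm in}$ be the time at which $Y$ starts to move in $V$, and let $\tau_{\rm out}$ be the time at which it then hits a wall. For $\psi\in C_c^\infty((0,1)\times V)$, It\^o's formula and (i) give
\[
\E\,\psi(\tau_{\rm out},Y_{\tau_{\rm out}})-\E\,\psi(\tau_{\rm in},Y_{\tau_{\rm in}})=\int_0^1\!\int_V\rho_V\,(\partial_t+\cL_t)\psi,
\]
where a term is zero if the time in it does not occur. By Green's formula, (C) and \eqref{eq:FP}, the right-hand side equals
\[ \frac12\sum_{V'}\sum_\nu\int_0^1\!\int_{V'}\psi\,\partial_\nu\rho_V-\int_0^1\!\int_V\psi\,j_V. \]
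The two entrance terms are equal, and (ii) follows.

So $Y_t$ has the law $\eta_t$. Finally, put $t=s/(1+s)$ and replace $N$ by $N/\sqrt{1+s}$. Then $X_t=(N+B+\sqrt s\,C)/\sqrt{1+s}$ and $Y_t=Z_s/(1+s)$. We have proved the following.

\begin{Theorem}[Real parts of the eigenvalues]\label{thm:main}
Let $\fg=\fp\oplus\fk$ be a real Lie algebra of complex matrices which is closed under conjugate transposition. Let $B\in\fp$ and $C\in\fk$ be independent standard Gaussian matrices, let $N\in\fk$ be fixed, and let $s\ge0$. Then $y(N/\sqrt{1+s}+B)$ is almost surely represented by a point of $V^\circ$ for an admissible flat $V$. If $Z$ is the trapped Brownian motion started at this point, then
\[ \sqrt{1+s}\;y\big(N+B+\sqrt s\,C\big)\ \overset{d}{=}\ Z_s\qquad\text{in }\fa/W. \]
\end{Theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Eigenvalues of Gaussian (skew-)Hamiltonian and per(skew)-Hermitian matrices}\label{sec:ham}
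Let $\beta=1$ for $\fg=\Ham_{\mathbb R}$ and $\beta=2$ for $\fg=\Ham$. Let $M$ be a real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix of order $2n$ with density proportional to
\begin{equation}\label{eq:M}
\exp\big(-\tfrac\beta4\|M\|_F^2\big).
\end{equation}
These are the Gaussian orthogonal and unitary ensembles with off-diagonal variance one. The matrix $JM$ is $\sqrt{2/\beta}$ times a standard Gaussian element of $\fg$. From now on, $B$ denotes the Hermitian part of $JM$.

\subsection{The trapped Brownian motion for Hamiltonian matrices}
We can take $\fa=\{\diag(x,-x):x\in\mathbb R^n\}$. The roots are $\pm x_i\pm x_j$ and $\pm2x_i$, and $W$ consists of the signed permutations. Up to $W$, a flat is given by $k$ vanishing coordinates and a partition of the others into groups of equal coordinates, of sizes $m_1,\dots,m_r$. Then $\fm_V$ is the direct sum of the Hamiltonian matrices of order $2k$ and of the algebras of $m_i\times m_i$ matrices whose trace has real part zero, all over $\mathbb R$ or all over $\mathbb C$.

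The first summand always has a skew-Hermitian Cartan subalgebra, namely the blocks $\left[\begin{smallmatrix}D_2&D_3\\-D_3&D_2\end{smallmatrix}\right]$ of \eqref{eq:can}, with $D_2=0$ in the real case. Over $\mathbb C$, the other summands have rank $2m_i-1$, and their skew-Hermitian parts have rank $m_i$. Over $\mathbb R$, these ranks are $m_i-1$ and $\lfloor m_i/2\rfloor$. So $V$ is admissible if and only if all $m_i=1$ in the complex case, and all $m_i\le2$ in the real case. Since $\|\diag(x,-x)\|_F^2=2\|x\|_2^2$, Theorem~\ref{thm:main} with $s=1$, multiplied by $\sqrt{2/\beta}$, takes the following form.

\begin{Theorem}[Hamiltonian matrices]\label{thm:particles}
Let $M$ be as in \eqref{eq:M}, and let $N$ be a skew-Hermitian Hamiltonian matrix, real if $\beta=1$. Let $\pm x_1,\dots,\pm x_n$ with $x_j\ge0$ be the real parts of the eigenvalues of $N/\sqrt2+B$. Start $n$ particles at $x_1,\dots,x_n$, and let them move as follows.
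\begin{enumerate}
\item For $\beta=2$, they are independent Brownian motions with variance $\frac12$ per unit time, absorbed at $0$.
\item For $\beta=1$, single particles are independent Brownian motions with variance $1$ per unit time. Two single particles which start together or meet form a pair. A pair moves as an independent Brownian motion with variance $\frac12$ per unit time and ignores all other particles. Single particles and pairs are absorbed at $0$.
\end{enumerate}
Let $z_1,\dots,z_n$ be the positions at time $1$. Then the real parts of the eigenvalues of $N+JM$ are distributed as the multiset $\{\pm z_j/\sqrt2\}$. In particular, $n_2$ is distributed as the number of particles at $0$.
\end{Theorem}

\subsection{The number of purely imaginary eigenvalues}
Now let $N=\mu J$ with $\mu\in\mathbb R$, so that
\[ H=J(\mu I+M). \]
We have $B=\left[\begin{smallmatrix}B_1&B_2\\B_2&-B_1\end{smallmatrix}\right]$ with Hermitian blocks. Its eigenvalues are $\pm\sqrt{u_j}$, where the $\sqrt{u_j}$ are the singular values of $B_1+\imath B_2$. This matrix has density proportional to $\exp(-\frac\beta2\|\cdot\|_F^2)$ on the complex symmetric matrices if $\beta=1$, and on all complex matrices if $\beta=2$. The Jacobians of the Takagi and the singular value decomposition show that $u_1,\dots,u_n>0$ have the Laguerre density proportional to
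\begin{equation}\label{eq:lag}
\prod_{i<j}|u_i-u_j|^\beta\prod_je^{-\beta u_j/2}.
\end{equation}
As $BJ=-JB$, we have $(\mu J/\sqrt2+B)^2=B^2-\frac12\mu^2I$. Hence the particles start at
\begin{equation}\label{eq:start}
x_j=\sqrt{(u_j-\mu^2/2)_+},\qquad\text{where } a_+=\max\{a,0\}.
\end{equation}

Let $\beta=2$. By the reflection principle, a particle started at $x$ is absorbed by time $1$ with probability $\erfc(x)$. Thus
\[ \E\,\zeta^{n_2}=\E\prod_j\big(1+(\zeta-1)\erfc(x_j)\big). \]
Andr\'eief's identity turns this average over \eqref{eq:lag} into a determinant in the orthonormal Laguerre polynomials $L_0,\dots,L_{n-1}$. For $\zeta=0$, the product vanishes unless all $u_j>\mu^2/2$. The substitution $u_j\mapsto u_j+\mu^2/2$ then reduces the average to the one for $\mu=0$, with a factor $e^{-n\mu^2/2}$. This gives the next result.

\begin{Theorem}[Law of $n_2$]\label{thm:count}
Let $H=J(\mu I+M)$ with $\mu\in\mathbb R$ and $M$ as in \eqref{eq:M} with $\beta=2$. Let $T_\mu$ be the symmetric matrix with entries
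\[ (T_\mu)_{jk}=\int_0^\infty\erfc\Big(\sqrt{(u-\mu^2/2)_+}\Big)L_j(u)L_k(u)e^{-u}\,du,\qquad 0\le j,k<n. \]
Then $\E\,\zeta^{n_2}=\det(I+(\zeta-1)T_\mu)$. So $n_2$ is distributed as a sum of $n$ independent Bernoulli variables whose means are the eigenvalues of $T_\mu$. The triangular Hamiltonian Schur form of $H$ exists with probability
\[ e^{-n\mu^2/2}\det(I-T_0). \]
\end{Theorem}

For $n=1$ and $n=2$, the last determinant equals $1/\sqrt2$ and $9/16$.

For $\mu=0$, the theorem can be phrased in terms of the algorithm of \cite{BFS18}. Let $S$ be a unitary symplectic matrix, depending only on $B$, which diagonalizes $B$. Discard all entries of $S^HHS$ outside the diagonals of its four blocks. What is left splits into $2\times2$ matrices with eigenvalues $\imath a_j\pm(u_j-b_j^2)^{1/2}$. Here the $a_j$ and $b_j$ are centered Gaussian variables with variance $\frac12$, independent of each other and of $B$. Given $B$, the $j$th pair is purely imaginary with probability $\erfc(\sqrt{u_j})$. So this truncation does not change the law of $n_2$.

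\subsection{The other structures}
The matrices $\imath J$ and $F$ are Hermitian, and both have the eigenvalues $1$ and $-1$ with multiplicity $n$. So $U^H(\imath J)U=F$ for a unitary $U$. The similarity by $U$ maps $\Ham$ isometrically onto $\mathcal K$, and the results for $\beta=2$ carry over to perskew-Hermitian matrices. Multiplication by $\imath$ carries them over to complex skew-Hamiltonian and per-Hermitian matrices, with real and imaginary parts exchanged. For example, the number of real eigenvalues of $F(\mu I+M)$ is distributed as $2n_2$ in Theorem~\ref{thm:count}.

For other Lie algebras, the admissible flats are found by the same comparison of ranks. If $\fg$ is a complex Lie algebra, only $\fa$ is admissible, and $Z$ is an ordinary Brownian motion. For $\fg=\mathbb R^{n\times n}$, the particles form pairs, and the point $0$ plays no role. The single particles correspond to the real eigenvalues, in agreement with the limit found in \cite{TZ11}. For the real perskew-symmetric matrices of order $2n$, the absolute values of the coordinates form pairs. The pairs are absorbed at $0$, while the single particles are reflected there, because $\mathfrak{so}(k,k)$ has a skew-Hermitian Cartan subalgebra only for even $k$.

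%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability of Gaussian Hamiltonian matrices}\label{sec:stab}
For $\beta=1$, the system $\dot x=J(\mu I+M)x$ describes $n$ equal harmonic oscillators with a random quadratic coupling. Asking for its stability is the Hamiltonian counterpart of May's question for dissipative systems \cite{May72}. We treat $\beta=1$ and $\beta=2$ together. The eigenvalues of $H=J(\mu I+M)$ are almost surely simple. So the probability that $H$ is stable is the probability that all particles of Theorem~\ref{thm:particles}, started at \eqref{eq:start}, are absorbed by time $1$.

Condition on the starting point $x$, and let $z(t)$ be the vector of positions. The increments of $z$ are orthogonal projections of those of a Brownian motion with variance $1/\beta$ per unit time. So $x\cdot z(t)$ is a continuous martingale with quadratic variation at most $\|x\|_2^2\,t/\beta$. It falls from $\|x\|_2^2$ to $0$ by time $1$ with probability at most $\exp(-\frac\beta2\|x\|_2^2)$.

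For a lower bound, take independent Brownian motions $b_j$ with variance $1/\beta$, started at $x_j$. Until it is absorbed, let a single particle follow its $b_j$, and let a pair follow the mean of its two $b_j$. If $b_j(1)<0$ for all $j$, then all particles are absorbed. This has probability at least $\prod_jc_0e^{-\beta x_j^2/2}/(1+x_j)$, with an absolute constant $c_0>0$. If we weight the law of $x$ by $\exp(-\frac\beta2\|x\|_2^2)$ and normalize, the mean of $\|x\|_2^2$ does not increase. So it is at most $\E\sum_ju_j=O(n^2)$. By Jensen's inequality, the weighted mean of $\prod_jc_0/(1+x_j)$ is at least $e^{-O(n\log n)}$. Hence
\begin{equation}\label{eq:two}
e^{-O(n\log n)}\,\Lambda\ \le\ \Prob(H\text{ is stable})\ \le\ \Lambda,
\qquad \Lambda=\E\exp\Big(-\frac\beta2\sum_j\big(u_j-\tfrac12\mu^2\big)_+\Big).
\end{equation}

\subsection{The threshold}
Let $F_\beta$ be the Tracy--Widom distribution function. As $n\to\infty$, it is the limit law of both
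\[ (2n)^{1/6}\big(\lambda_{\max}(M)-\sqrt{8n}\big)\qquad\text{and}\qquad\frac{\max_ju_j-4n}{2^{4/3}n^{1/3}}. \]
See \cite{TW94,TW96} for the first variable and \cite{Joh00,Joh01} for the second. Note that \eqref{eq:lag} is the law of the squared singular values of a real $n\times(n+1)$ or a complex $n\times n$ standard Gaussian matrix.

If $\mu I+M$ is definite, then $H$ is similar to a skew-Hermitian matrix, and hence stable. Together with \eqref{eq:two}, this gives
\[
\Prob\big(\lambda_{\max}(M)<|\mu|\big)\le\Prob(H\text{ is stable})\le\Prob\big(\max_ju_j\le\tfrac12\mu^2+n^{1/4}\big)+e^{-\beta n^{1/4}/2}.
\]
For $|\mu|=\sqrt{8n}+a(2n)^{-1/6}$ with $a$ fixed, we have $\frac12\mu^2=4n+2^{4/3}n^{1/3}a+o(1)$. So both bounds tend to $F_\beta(a)$. They are monotone in $|\mu|$, and $F_\beta$ is a continuous distribution function. Therefore the convergence is uniform. The lower bound is at most the probability that $\mu I+M$ is definite, and we obtain the following.

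\begin{Theorem}[Stability threshold]\label{thm:TW}
Let $H=J(\mu I+M)$ with $M$ as in \eqref{eq:M} and $\beta\in\{1,2\}$. As $n\to\infty$, uniformly in $\mu\in\mathbb R$,
\[ \Prob(H\text{ is stable})=F_\beta\big((2n)^{1/6}(|\mu|-\sqrt{8n})\big)+o(1) \]
and
\[ \Prob(H\text{ is stable and }\mu I+M\text{ is indefinite})=o(1). \]
\end{Theorem}

\subsection{Below the threshold}
Let $\mu=\xi\sqrt{8n}$ with $0\le\xi<1$. Put $u_j=nv_j$ and $Q(v)=v+(v-4\xi^2)_+$. The free energy limit for logarithmic gases on a half-line \cite[Section 5.5]{HP00} states that
\[
\log\int_{[0,\infty)^n}\prod_{i<j}|v_i-v_j|^\beta\prod_je^{-\beta nQ(v_j)/2}\,dv=-\tfrac\beta2n^2\big(\mathcal E(Q)+o(1)\big).
\]
Here $\mathcal E(Q)$ is the minimum of $\int Q\,d\sigma-\iint\log|v-v'|\,d\sigma\,d\sigma$ over the probability measures $\sigma$ on $[0,\infty)$. The same holds for the potential $v$, whose minimum is $\frac32$. Thus
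\[ \log\Lambda=-\tfrac\beta2n^2\big(\mathcal E(Q)-\tfrac32+o(1)\big). \]

As $Q$ is convex and increasing, the support of the minimizer is an interval $[0,R]$. With $v=\frac R2(1+\cos\psi)$, its endpoint is determined by
\[ \int_0^\pi vQ'(v)\,d\psi=2\pi, \]
see \cite[Section IV.1]{ST97}. The left-hand side increases with $R$ and equals $2\pi\xi^2$ at $R=4\xi^2$. So $R>4\xi^2$, and we can define $\alpha\in(0,\pi]$ by $4\xi^2=\frac R2(1+\cos\alpha)$. The equation for $R$ becomes
\begin{equation}\label{eq:alpha}
R=\frac{4\pi}{\omega},\qquad \xi^2=\frac{\pi(1+\cos\alpha)}{2\omega},\qquad\text{where}\quad\omega=\pi+\alpha+\sin\alpha.
\end{equation}
The second equation determines $\alpha$, since its right-hand side decreases from $1$ to $0$ on $[0,\pi]$.

On $[0,R]$, expand $Q=\sum_{k\ge0}Q_k\cos k\psi$ and
\[ -\log|v-v'|=-\log\frac R4+2\sum_{k\ge1}\frac{\cos k\psi\cos k\psi'}k. \]
The function $Q(v)-2\int\log|v-v'|\,d\sigma(v')$ is constant on the support of the minimizer. This gives $\int\cos k\psi\,d\sigma=-kQ_k/4$ for $k\ge1$, and hence
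\[ \mathcal E(Q)=-\log\frac R4+Q_0-\frac18\sum_{k\ge1}kQ_k^2. \]

We have $Q=\frac R2(1+\cos\psi+h)$ with $h=(\cos\psi-\cos\alpha)_+$. The cosine coefficients of $h$ satisfy
\[
h_0=\frac{\sin\alpha-\alpha\cos\alpha}\pi,\qquad h_1=\frac{\alpha-\sin\alpha\cos\alpha}\pi,\qquad
\frac{dh_k}{d\alpha}=\frac{2\sin\alpha\sin k\alpha}{\pi k}\quad(k\ge1).
\]
The formula for the conjugate function gives
\[ \sum_{k\ge1}h_k\sin k\alpha=\frac{\sin\alpha}\pi\int_0^\pi\frac{h\,d\psi}{\cos\psi-\cos\alpha}=\frac{\alpha\sin\alpha}\pi. \]
So the derivative of $\sum_kkh_k^2$ with respect to $\alpha$ is $4\alpha\sin^2\alpha/\pi^2$. Integration from $\alpha=0$ yields
\[ \pi^2\sum_{k\ge1}kh_k^2=\alpha^2-2\alpha\sin\alpha\cos\alpha+\sin^2\alpha. \]
With $R=4\pi/\omega$ we find
\[
Q_0=2-\frac{2\alpha(1+\cos\alpha)}\omega,\qquad
\frac18\sum_{k\ge1}kQ_k^2=\frac12-\frac{(\pi+\alpha)(1+\cos\alpha)\sin\alpha}{\omega^2}.
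\]
In view of \eqref{eq:two}, this proves our last result.

\begin{Theorem}[Stability below the threshold]\label{thm:LD}
Let $H=J(\xi\sqrt{8n}\,I+M)$ with fixed $0\le\xi<1$, with $M$ as in \eqref{eq:M}, and with $\beta\in\{1,2\}$. Let $\alpha\in(0,\pi]$ and $\omega$ be determined by \eqref{eq:alpha}. Then
\[
\lim_{n\to\infty}\frac{-2\log\Prob(H\text{ is stable})}{\beta n^2}
=\log\frac\omega\pi-(1+\cos\alpha)\Big(\frac{2\alpha}\omega-\frac{(\pi+\alpha)\sin\alpha}{\omega^2}\Big).
\]
\end{Theorem}

The limit equals $\log2$ at $\xi=0$. As $\xi\to1$, it behaves like $\frac83(1-\xi)^3$, which agrees with the left tail $\log F_\beta(-a)\sim-\beta a^3/24$ of the law in Theorem~\ref{thm:TW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}
For Gaussian matrices with skew-Hermitian mean in a Lie algebra closed under conjugate transposition, the real parts of the eigenvalues have been identified with a trapped Brownian motion. The subspaces which trap it are the Hermitian parts of the Cartan subalgebras of normal matrices. For Hamiltonian matrices with mean $\mu J$, this has given the law of the number of purely imaginary eigenvalues in the complex case, and the asymptotic probability of stability in the real and the complex case.

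Theorem~\ref{thm:main} is an identity in distribution for each fixed $s$. It says nothing about the path of an individual eigenvalue as $s$ varies. Means with a nonzero Hermitian part are not covered. Neither are the real skew-Hamiltonian and the real persymmetric matrices, which are not scalar multiples of Lie algebras.

\begin{thebibliography}{99}
\bibitem{BFS18} E.~Begovi\'c Kova\v{c}, H.~Fa{\ss}bender, P.~Saltenberger, \emph{On normal and structured matrices under unitary structure-preserving transformations}, arXiv preprint, 2018.
\bibitem{Ede97} A.~Edelman, \emph{The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law}, J. Multivariate Anal. 60 (1997), 203--232.
\bibitem{EKS94} A.~Edelman, E.~Kostlan, M.~Shub, \emph{How many eigenvalues of a random matrix are real?}, J. Amer. Math. Soc. 7 (1994), 247--267.
\bibitem{FR21} J.~Feinberg, R.~Riser, \emph{Pseudo-Hermitian random matrix models: general formalism}, arXiv:2109.09221.
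\bibitem{HC57} Harish-Chandra, \emph{Differential operators on a semisimple Lie algebra}, Amer. J. Math. 79 (1957), 87--120.
\bibitem{HP00} F.~Hiai, D.~Petz, \emph{The Semicircle Law, Free Random Variables and Entropy}, Amer. Math. Soc., 2000.
\bibitem{Joh00} K.~Johansson, \emph{Shape fluctuations and random matrices}, Comm. Math. Phys. 209 (2000), 437--476.
\bibitem{Joh01} I.~M.~Johnstone, \emph{On the distribution of the largest eigenvalue in principal components analysis}, Ann. Statist. 29 (2001), 295--327.
\bibitem{KVZ13} M.~Kieburg, J.~J.~M.~Verbaarschot, S.~Zafeiropoulos, \emph{Spectral properties of the Wilson Dirac operator and random matrix theory}, arXiv:1307.7251.
\bibitem{Kna02} A.~W.~Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.
\bibitem{Kos73} B.~Kostant, \emph{On convexity, the Weyl group and the Iwasawa decomposition}, Ann. Sci. \'Ecole Norm. Sup. (4) 6 (1973), 413--455.
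\bibitem{May72} R.~M.~May, \emph{Will a large complex system be stable?}, Nature 238 (1972), 413--414.
\bibitem{PvL81} C.~Paige, C.~Van Loan, \emph{A Schur decomposition for Hamiltonian matrices}, Linear Algebra Appl. 41 (1981), 11--32.
\bibitem{PTZ16} M.~Poplavskyi, R.~Tribe, O.~Zaboronski, \emph{On the distribution of the largest real eigenvalue for the real Ginibre ensemble}, arXiv:1603.05849.
\bibitem{ST97} E.~B.~Saff, V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{TW94} C.~A.~Tracy, H.~Widom, \emph{Level-spacing distributions and the Airy kernel}, Comm. Math. Phys. 159 (1994), 151--174.
\bibitem{TW96} C.~A.~Tracy, H.~Widom, \emph{On orthogonal and symplectic matrix ensembles}, Comm. Math. Phys. 177 (1996), 727--754.
\bibitem{TZ11} R.~Tribe, O.~Zaboronski, \emph{Pfaffian formulae for one dimensional coalescing and annihilating systems}, Electron. J. Probab. 16 (2011), 2080--2103.
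\bibitem{XKLOS22} Z.~Xiao, K.~Kawabata, X.~Luo, T.~Ohtsuki, R.~Shindou, \emph{Level statistics of real eigenvalues in non-Hermitian systems}, arXiv:2207.01826.
\end{thebibliography}

\end{document}
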